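# Shortest Edit Path Crossover without the Uniformity Assumption: Exact Expected Improvement and a Proven Speed-up

Claude

*Autonomous unpublished manuscript*

## Abstract

Shortest edit path (SEP) crossover aligns two architectures before recombining them. Qiu and Miikkulainen (2023) bounded its expected improvement from below, assuming that the differences between the aligned parents are uniformly distributed. This paper removes that assumption. For robustly asymmetric targets, which include almost all graphs, the expected improvement is determined exactly for every pair of parents whose errors are not concentrated at a vertex. It can exceed the earlier bound by an exponential factor. The worst case over arbitrary targets and a sharp noise threshold for random parents are also established. The advantage is then shown to last through a whole search. On random $n$-vertex targets, dense or sparse, an algorithm using SEP crossover needs $O(n^2)$ evaluations, whereas every algorithm built from mutation and standard crossover needs $\Omega(n^2\log n)$. Close to a dense target, the gap widens to $O(n\log n)$ against $\Omega(n^2\log n)$.

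## 1. Introduction

Evolutionary neural architecture search (NAS) operates on graphs, and a graph has many adjacency matrices. Recombining two matrices entry by entry can therefore destroy structure that the parents share. This is the *permutation problem*. The SEP crossover of Qiu and Miikkulainen (2023) addresses it by first aligning the parents optimally. Their main theorem is a lower bound on the resulting expected decrease in graph edit distance (GED) to an optimal architecture.

That theorem leaves three questions open. It assumes a distribution for the positions at which the aligned parents differ, although these positions are chosen by an optimization. Its comparison with other operators is a numerical comparison of lower bounds, which cannot order the true values. Finally, it concerns one step, and does not show that a search keeps producing suitable parents.

This paper addresses all three in the same model of progress, in which edge differences are counted. First, the lower bound is replaced by an exact formula under a deterministic condition, and the limits of the operator outside that condition are identified. Second, *upper* bounds are proved for mutation and standard crossover. Third, a runtime separation is proved for whole runs, with no assumption on the parents that arise.

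## 2. Related Work

**Crossover on unlabeled graphs.** Matching before recombination appears as quotient geometric crossover in Yoon et al. (2012). The closest result to the present ones is Theorem 4.11 of Qiu and Miikkulainen (2023), recalled in Section 4.1. Runtime analyses of evolutionary NAS such as Lv et al. (2022; 2024) concern mutation and do not analyze alignment.

**Crossover on bit strings.** Without relabelings, minimizing the distance to a target is the OneMax problem. On $N$ bits, unbiased mutation needs $\Omega(N\log N)$ evaluations (Lehre and Witt, 2012; for the leading constant see Doerr et al., 2020), while two-parent operators achieve $O(N)$ (Doerr et al., 2011; Doerr and Doerr, 2018). The algorithm below combines two known ideas: repairing a large mutation by crossover with the parent (Doerr et al., 2015), and binary splitting in group testing (Hwang, 1972). The new difficulty is that there are up to $n!$ optima, and that the nearest optimum and the alignment are both recomputed at each step.

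**Asymmetry and graph matching.** The condition on the target is the robust self-ordering of Goldreich and Wigderson (2022). Its validity for random graphs goes back to Kim et al. (2002). Lemma A.3 adapts the graph matching argument of Wu et al. (2022) to directed graphs. These facts are used as tools and are not claimed as new.

## 3. The Shortest Edit Path Crossover

A graph is identified with the $N=n(n-1)$ off-diagonal entries of its adjacency matrix. Vertex attributes, which the earlier performance measure does not count, are omitted.

Write $X\oplus Y$ for the set of entries where $X$ and $Y$ differ, $h(X,Y)$ for its size, and $X\oplus S$ for $X$ with the entries in $S$ flipped. A vertex permutation $\sigma$ turns $X$ into $\sigma X$, and $s(\sigma)$ is the number of vertices it moves. Then
$$\mathrm{GED}(X,Y)=\min_\sigma h(X,\sigma Y).$$
The target is $A$, its *copies* are the graphs $\sigma A$, and the objective is $f(X)=\mathrm{GED}(X,A)$.

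For a set $S$ of entries, $\Delta(S)$ is the largest number of them incident to one vertex, that is, lying in its row or column. For a graph, $\Delta$ refers to its set of edges.

**Definition 3.1 (SEP crossover).** Choose $\sigma$ minimizing $h(X,\sigma Y)$, and let $D=X\oplus\sigma Y$. The *uniform* form flips each entry of $D$ in $X$ independently with probability $1/2$. The *midpoint* form flips a uniformly random subset of $D$ of size $\lceil |D|/2\rceil$.

Both forms are due to Qiu and Miikkulainen (2023). As in their theorem, statements on expected improvement refer to the uniform form.

**Definition 3.2 (Standard crossover and mutation).** Standard crossover is the uniform form with $\sigma$ drawn uniformly at random. A mutation flips either a uniformly random set of $k\le N/2$ entries, or each entry independently with probability $p_m\le1/2$.

**Definition 3.3 (Expected improvement).** For an offspring $X'$ of the first parent $X$, let $\mathrm{EI}=\mathbb E\,(f(X)-f(X'))_+$, where $x_+=\max(x,0)$.

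## 4. Theoretical Analysis

Section 4.1 treats single steps, Section 4.2 treats whole runs, and Section 4.3 compares the operators. Lemmas and proofs are collected in the Appendix.

### 4.1 Expected Improvement with Crossover and Mutation

Put $a=f(X)$, $b=f(Y)$ and $d=\mathrm{GED}(X,Y)$. Let $B_d$ be binomial with parameters $d$ and $1/2$, and define
$$\Phi(k,d)=\mathbb E\,(k-B_d)_+ .$$
Under their uniformity assumption, Qiu and Miikkulainen (2023, Theorem 4.11) obtain
$$\mathrm{EI}_{\rm SEP}\ge\Phi\Big(\frac{ad}{\min(a+d,N)},\,d\Big).\tag{1}$$

**Definition 4.1 (Robust targets and well-spread graphs).** The target is *$\kappa$-robust*, for $\kappa>0$, if $h(A,\sigma A)\ge\kappa\,s(\sigma)$ for all $\sigma$. A graph $X$ is then *well-spread* if $\Delta(X\oplus Z)<\kappa/4$ for some copy $Z$.

Taking $s(\sigma)=n$ shows that $\kappa n\le N$ and that $A$ has at least $\kappa n/2$ edges. Almost all graphs are $\Omega(n)$-robust (Lemma A.1), so a well-spread graph may have a constant fraction of its entries wrong.

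**Theorem 4.2 (Expected improvement of SEP crossover).**

1. For any target and parents, let $Z$ be a copy nearest to $X$ and let $K=|D\cap(X\oplus Z)|$. Then $\mathrm{EI}_{\rm SEP}\ge\Phi(\max(K,a-b),d)$.
2. Suppose $A$ is $\kappa$-robust and the parents can be relabeled so that $\Delta((X\oplus A)\cup(Y\oplus A))<\kappa/2$. This holds whenever both are well-spread. Then $f(X')$ has the law of $(a+b-d)/2+B_d$, and
$$\mathrm{EI}_{\rm SEP}=\Phi\Big(\frac{a-b+d}{2},\,d\Big).\tag{2}$$
In particular, $\mathrm{EI}_{\rm SEP}\ge\sqrt{d/32}$ if $b\le a$.
3. For all positive even $a,b,d$ with $|a-b|\le d<a+b$, there are a target and parents with these distances and $\mathrm{EI}_{\rm SEP}=\Phi(a-b,d)$. This is zero when $a\le b$.

The uniformity assumption gives $\mathbb EK=ad/\min(a+d,N)$, so part 1 and Jensen's inequality recover (1). Part 2 shows how far (1) can be from the truth. For equally good parents with disjoint errors, $b=a$ and $d=2a$. If $3a\le N$, the right side of (1) is at most $ae^{-a/9}$ by Hoeffding's inequality, while the true value is at least $\sqrt a/4$. Part 3 shows that (2) requires some condition.

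Random parents can carry far more errors than part 2 permits, up to a sharp limit.

**Theorem 4.3 (Noise threshold of SEP crossover).** Let $A$ be uniformly random. Obtain $X$ and $Y$ independently by flipping each entry of $A$ with probability $(1-\rho)/2$, where $\rho>0$. Break ties between alignments uniformly, and fix $\varepsilon\in(0,1)$.

1. If $\rho^4\ge(2+\varepsilon)\frac{\ln n}{n}$ and $\rho\le1-\varepsilon$, then $\mathrm{EI}_{\rm SEP}=(1+o(1))\,n\sqrt{(1-\rho^2)/(8\pi)}$.
2. If $\rho^4\le(2-\varepsilon)\frac{\ln n}{n}$ and $\rho^2n/\ln n\to\infty$, then $\mathrm{EI}_{\rm SEP}\le e^{-\Omega(n\ln n)}$.

Here the expectation includes the choice of $A$, $X$ and $Y$.

**Theorem 4.4 (Expected improvement of mutation and standard crossover).** For each $\varepsilon>0$ there are $c,C>0$ such that the following holds for large $n$. Let $A$ be $\kappa$-robust with $\kappa\ge C\ln n$, and let $X$ be well-spread with $1\le a\le c\kappa n$. Then every mutation has $\mathrm{EI}\le(1+\varepsilon)a/N$, and standard crossover with any second parent has $\mathrm{EI}\le e^{-n}$.

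The mutation bound is tight, since one random flip achieves $a/N$.

### 4.2 Expected Runtime with Crossover and Mutation

The runtime is the number of offspring evaluated until a copy of $A$ appears.

**Theorem 4.5 (Runtime without SEP crossover).** For each $\varepsilon>0$ there is $C$ such that the following holds for large $n$. Let $A$ be $\kappa$-robust with $\kappa\ge C\ln n$. Suppose an algorithm starts from graphs with $f\ge a_0\ge1$, and at each step applies a mutation or standard crossover to graphs it already has. Its expected runtime is at least
$$(1-\varepsilon)\,N\ln\min(a_0,\kappa n)-CN,$$
even if it chooses parents and mutation strengths with full knowledge of $A$.

*Local search* flips one random entry and keeps the result if it is strictly better. It succeeds with probability at least $f/N$ per step, so its expected runtime is at most $N(1+\ln a_0)$. The leading constant in Theorem 4.5 is therefore optimal for $a_0=O(\kappa n)$.

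**Definition 4.6 (Bisection search).** A *duel* evaluates two independent offspring of $X$. Its winner is the better one, or the first in a tie. The duel is *decided* if the winner is strictly better than the other offspring or than $X$. A *round* has three steps.

1. For $j=0,1,\dots$ with $2^j\le N/2$, hold a duel of $2^j$-flip mutants of $X$. Stop at the first decided duel and call its winner $Y$. If none is decided, end the round.
2. Hold duels of midpoint SEP offspring of $X$ and $Y$, replacing $Y$ by the winner of each decided duel. Stop after $j$ decided duels or $8j$ duels in total.
3. If $h(X,Y)=1$ and $Y$ is better than $X$, replace $X$ by $Y$.

The search keeps a graph $W$, initially $X_0$. In epoch $i=1,2,\dots$ it applies $2^i$ steps of local search to $W$. It then runs rounds for $2^i$ evaluations on a temporary duplicate $X$ of $W$.

The algorithm has no parameters and only compares fitness values. It thus behaves identically for every fitness that strictly decreases with $f$.

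**Theorem 4.7 (Runtime with SEP crossover).** Let $a_0=f(X_0)\ge1$. There is an absolute constant $C$ such that the expected runtime of bisection search is

1. $O(N\log(2a_0))$ for every target;
2. $O\big(N\log\big(2+\frac{\Delta(X_0)+\Delta(A)}{\kappa}\big)\big)$ if $A$ is $\kappa$-robust with $\kappa\ge C\ln n$;
3. $O\big(a_0\log\frac N{a_0}+\frac n\kappa\log n\,\log(2a_0)\big)$ if, in addition, $X_0$ is well-spread.

### 4.3 Comparisons Based on Theory

In the setting of Theorem 4.4, take any well-spread second parent with $b\le a$ and $d\ge1$. By Theorem 4.2, one SEP crossover then beats the best mutation by a factor $\Omega(N\sqrt d/a)$. For whole runs the comparison is as follows.

**Corollary 4.8 (Separation on random targets).** Let $C\ln n/n\le p\le3/4$ for a large constant $C$. Obtain $A$ from the random graph $G(n,p)$ by giving each edge one or both directions, in any manner. With probability $1-o(1)$ the following hold.

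1. From the edgeless graph, bisection search has expected runtime $O(n^2)$. The best algorithm covered by Theorem 4.5 has expected runtime $\Theta(n^2\log n)$.
2. For constant $p$, the bound $O(n^2)$ holds from every start. From every start at distance $\lfloor pn/160\rfloor$, the two runtimes are $O(n\log n)$ and $\Theta(n^2\log n)$.

Moreover, for a uniformly random target, every algorithm that learns about $f$ only through $O(1)$ comparisons per evaluation needs $\Omega(n^2)$ evaluations with probability $1-o(1)$.

The corollary covers random acyclic targets and, with $p=3/4$, uniformly random directed graphs. On the latter, bisection search has optimal order among such comparison-based algorithms, whatever operators they use.

## 5. Discussion and Future Work

Some condition on the target is needed for the fast local convergence in Theorem 4.7. Let the target be edgeless and start from a single edge. If both parents have an edge and a non-edge, an optimal alignment has a common edge and a common non-edge, and the offspring keeps both. A mutation of such a graph is edgeless or complete with probability at most $2/N$. Mutation and SEP crossover therefore need at least $N/2$ expected steps to remove one error.

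Theorem 4.5 concerns the operators of Definition 3.2. It does not cover methods that exploit persistent vertex labels, such as a systematic sweep through the entries. Reinforcement learning, which Qiu and Miikkulainen also study, is not treated. The runtime counts evaluations and excludes the cost of computing alignments. Apart from Theorem 4.2 the results are asymptotic, and no empirical claim is made about small benchmark cells. Vertex attributes, noisy fitness and approximate alignment are natural next steps.

## 6. Conclusion

The uniformity assumption in the analysis of SEP crossover can be replaced by a deterministic condition under which the expected improvement is known exactly. On almost all targets, local search reaches this condition quickly. SEP crossover then yields a provably faster search than any combination of mutation and standard crossover.

## References

- Doerr, B. and Doerr, C. Optimal static and self-adjusting parameter choices for the $(1+(\lambda,\lambda))$ genetic algorithm. *Algorithmica*, 2018.
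- Doerr, B., Doerr, C., and Ebel, F. From black-box complexity to designing new genetic algorithms. *Theoretical Computer Science*, 2015.
- Doerr, B., Doerr, C., and Yang, J. Optimal parameter choices via precise black-box analysis. *Theoretical Computer Science*, 2020.
- Doerr, B., Johannsen, D., Kötzing, T., Lehre, P. K., Wagner, M., and Winzen, C. Faster black-box algorithms through higher arity operators. *FOGA*, 2011.
- Goldreich, O. and Wigderson, A. Robustly self-ordered graphs: Constructions and applications to property testing. *TheoretiCS*, 2022.
- Harris, T. E. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 1960.
- He, J. and Yao, X. Drift analysis and average time complexity of evolutionary algorithms. *Artificial Intelligence*, 2001.
- Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
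- Hwang, F. K. A method for detecting all defective members in a population by group testing. *JASA*, 1972.
- Kim, J. H., Sudakov, B., and Vu, V. H. On the asymmetry of random regular graphs and random graphs. *Random Structures & Algorithms*, 2002.
- Lehre, P. K. and Witt, C. Black-box search by unbiased variation. *Algorithmica*, 2012.
- Lv, Z., Qian, C., Yen, G. G., and Sun, Y. Analyzing the expected hitting time of evolutionary computation-based neural architecture search algorithms. arXiv:2210.05397, 2022.
- Lv, Z., Qian, C., and Sun, Y. A first step towards runtime analysis of evolutionary neural architecture search. arXiv:2401.11712, 2024.
- Qiu, X. and Miikkulainen, R. Shortest edit path crossover: A theory-driven solution to the permutation problem in evolutionary neural architecture search. *ICML*, 2023. arXiv:2210.14016.
- Szarek, S. J. On the best constants in the Khinchin inequality. *Studia Mathematica*, 1976.
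- Wu, Y., Xu, J., and Yu, S. H. Settling the sharp reconstruction thresholds of random graph matching. *IEEE Trans. Information Theory*, 2022. arXiv:2102.00082.
- Yoon, Y., Kim, Y.-H., Moraglio, A., and Moon, B.-R. Quotient geometric crossovers and redundant encodings. *Theoretical Computer Science*, 2012.

## A. Appendix: Lemmas and Theorems with Proofs

The proofs use Chernoff bounds, Hoeffding's inequality (valid also for sampling without replacement; Hoeffding, 1963), and three other standard facts.

- For independent random variables, an increasing and a decreasing event are nonpositively correlated (Harris, 1960).
- A sum of $d$ independent uniform signs has expected absolute value at least $\sqrt{d/2}$ (Szarek, 1976).
- A bounded nonnegative process that starts at $x$, and whose conditional expected decrease is at most $\delta$ per step, needs at least $x/\delta$ expected steps to reach zero (additive drift; He and Yao, 2001).

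Let $T_\sigma$ be the set of entries incident to a vertex moved by $\sigma$. It is $\sigma$-invariant, contains no fixed entry, and has size
$$M=s(2n-s-1)\ge s(n-1),\qquad s=s(\sigma).$$
At most $n^s$ permutations move at most $s$ vertices.

### A.1 Lemmas

**Lemma A.1 (Random targets).** Let $256\ln n/n\le p\le3/4$. With probability $1-o(1)$, all degrees of $G(n,p)$ lie in $[pn/2,2pn]$, and every directed graph with this underlying graph is $(pn/32)$-robust.

*Proof.* The degree bounds follow from Chernoff's inequality. A permutation moving $s$ vertices moves at least $s(n-2)/2$ unordered pairs. Its cycles on pairs therefore contain at least $s(n-2)/6$ disjoint couples $(e,\sigma e)$. Each couple independently contains exactly one edge with probability $2p(1-p)\ge p/2$, and then $A$ and $\sigma A$ differ on the pair $\sigma e$.

For $n\ge8$ the expected number of such couples is at least $psn/16$. There are fewer than $psn/32$ with probability at most $e^{-psn/128}\le n^{-2s}$. Summing over permutations gives $\sum_{s\ge2}n^{-s}=o(1)$. ∎

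**Lemma A.2 (Alignment and counting).** Let $A$ be $\kappa$-robust.

1. If $X\oplus A\subseteq F$ and $Y\oplus A\subseteq F$, then $h(X,\sigma Y)\ge h(X,Y)+(\kappa-2\Delta(F))\,s(\sigma)$.
2. At most $n^{2r/\kappa}$ copies lie within Hamming distance $r$ of any graph.
3. An improving single flip of a well-spread graph gives a well-spread graph.

*Proof.* (1) Let $h_T$ count differences in $T=T_\sigma$. Outside $T$, the permutation changes nothing. The triangle inequality gives
$$\kappa s(\sigma)\le h_T(A,\sigma A)\le h_T(A,X)+h_T(X,\sigma Y)+h_T(Y,A).$$
Hence
$$h(X,\sigma Y)-h(X,Y)\ge\kappa s(\sigma)-\big[h_T(A,X)+h_T(A,Y)+h_T(X,Y)\big].$$
An entry contributes at most 2 to the bracket, and nothing unless it is in $F$. Finally, $|F\cap T|\le\Delta(F)s(\sigma)$.

(2) Any two such copies are within distance $2r$, so they are related by a permutation moving at most $2r/\kappa$ vertices.

(3) Relabel the target so that $\Delta(X\oplus A)<\kappa/4$. By (1) with $Y=A$, the copy $A$ is the unique nearest one. A copy at distance $f(X)-1$ after the flip was at distance at most $f(X)$ before, so it is $A$. The flip thus removes an element of $X\oplus A$. ∎

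In the next lemma and in the proof of Theorem 4.3, entries are written as $\pm1$, so that $\langle U,V\rangle=N-2h(U,V)$.

**Lemma A.3 (Matching correlated graphs).** Let the pairs $(U_e,V_e)$ be independent, with uniform marginals and correlation $\theta\in(0,1)$. Put $Q_\sigma=\sum_{e\in T_\sigma}U_e(\sigma V)_e$.

1. For $\sigma\ne\mathrm{id}$ and $t>0$, $\Pr(Q_\sigma\ge t)\le\exp\big(-t^2/(2M(1+\theta^2))\big)$.
2. Let $s^*=\max\{s(\sigma):h(U,\sigma V)\le h(U,V)\}$. If $\theta^2\ge(2+\varepsilon)\ln n/n$, then $\mathbb Es^*=o(1)$.

*Proof.* The law of $(U,V)$ has density $\prod_e(1+\theta U_eV_e)$ relative to the uniform law, whose expectation is denoted $\mathbb E_0$. For nonnegative coefficients,
$$\mathbb E_0\prod_{e\in T_\sigma}(\alpha+\gamma U_eV_e)\big(\alpha'+\gamma'U_e(\sigma V)_e\big)\le\big((\alpha\alpha')^2+(\gamma\gamma')^2\big)^{M/2}.\tag{3}$$
Indeed, on a cycle of $L\ge2$ entries only the empty and the full monomial have nonzero mean. They contribute $(\alpha\alpha')^L+(\gamma\gamma')^L\le((\alpha\alpha')^2+(\gamma\gamma')^2)^{L/2}$.

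(1) For $\lambda>0$, inequality (3) gives
$$\mathbb Ee^{\lambda Q_\sigma}\le(\cosh^2\lambda+\theta^2\sinh^2\lambda)^{M/2}\le e^{M(1+\theta^2)\lambda^2/2}.$$
Apply Markov's inequality and optimize $\lambda$.

(2) Fix $\delta>0$ small in terms of $\varepsilon$. For $z=\pm1$ write $\sqrt{1+\theta z}=\alpha+\gamma z$, so that $\alpha^4+\gamma^4=1-\theta^2/2$. On the event $h(U,\sigma V)\le h(U,V)$, the density is at most its geometric mean with $\prod_e(1+\theta U_e(\sigma V)_e)$. By (3), this event has probability at most $e^{-\theta^2M/4}$. For $s\le\delta n$, this is at most $n^{-(1+\varepsilon/4)s}$.

For $s>\delta n$, apply Hoeffding's inequality to each of the at most $2^n$ sets $T_\sigma$. Except with probability $e^{-\Omega(n\ln n)}$, they all satisfy $\sum_{e\in T_\sigma}U_eV_e\ge(1-\delta)\theta M$. The event for $\sigma$ then requires $Q_\sigma\ge(1-\delta)\theta M$. By (1), this has probability at most $n^{-(1+\varepsilon/4)s}$, because $\theta^2/(1+\theta^2)\ge(2+\varepsilon-o(1))\ln n/n$. Therefore
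$$\mathbb Es^*\le\sum_{s\ge2}s\,n^{-\varepsilon s/4}+ne^{-\Omega(n\ln n)}=o(1).\qquad∎$$

**Lemma A.4 (Mutation against all copies).** Fix $\beta\in(0,1/10]$, and let $n$ be large and $t\le\beta N/200$. Let $X'$ be a mutant of any graph $X$. For each copy $Z$ put
$$h_Z=h(X,Z),\qquad w_Z=e^{\beta(t-h_Z)},\qquad w'_Z=e^{\beta(t-h(X',Z))}.$$
Then
$$\mathbb E\sum_Z(w'_Z-w_Z)_+\le\frac{e^\beta-1}{N}\sum_Zw_Zh_Z+e^{-n}.$$

*Proof.* Suppose $h_Z\le\beta N/25$, and condition on the number $k$ of flips. For $k=0$ the term vanishes. For $k=1$ its mean is $w_Z(e^\beta-1)h_Z/N$. For $k\ge2$, getting closer to $Z$ requires at least $j=\lfloor k/2\rfloor+1\ge2$ flips in $X\oplus Z$. Since $k\le 2j$, the mean is at most
$$w_Ze^{\beta k}\binom kj\Big(\frac{h_Z}N\Big)^j\le w_Z\Big(\frac{5h_Z}N\Big)^j\le w_Z\frac{\beta h_Z}{N}.$$

Suppose $h_Z>\beta N/25$. By Hoeffding's inequality, at least $h_Z/4$ of the differences survive, except with probability $e^{-h_Z/8}$. So
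$$\mathbb Ew'_Z\le2e^{\beta(t-h_Z/4)}\le2e^{-\beta^2N/200}.$$
At most $n!$ such terms sum to at most $e^{-n}$. ∎

**Lemma A.5 (Standard crossover).** Let $A$ be $\kappa$-robust with $\kappa\ge128\ln n$, and let $n$ be large. For any parents, standard crossover gives $f(X')\le\kappa n/32$ with probability at most $e^{-2n}$.

*Proof.* Put $r=\kappa n/8$. Call $\sigma$ *lucky* if some copy lies within distance $r$ of both $X$ and $\sigma Y$. If a lucky permutation exists, fix copies $Z$ and $\tau Z$ within distance $r$ of $X$ and $Y$, respectively. Every lucky $\sigma$ satisfies $h(Z,\sigma\tau Z)\le4r$, and hence $s(\sigma\tau)\le n/2$. So a random $\sigma$ is lucky with probability at most $n^{n/2}/n!$.

If $\sigma$ is not lucky, each copy differs from one of $X$ and $\sigma Y$ in more than $r$ entries. The offspring takes each of these entries from that parent independently with probability $1/2$. It lies within $r/4$ of some copy with probability at most $n!\,e^{-r/8}\le n^{-n}$. The two bounds sum to at most $e^{-2n}$. ∎

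The copy that local search approaches depends on its random choices, and a union bound over all copies would be too costly. The next proof shows that this dependence can only help.

**Lemma A.6 (Local search spreads the errors).** Let $A$ be $\kappa$-robust with $\kappa\ge4\ln n$, and put $\Delta_0=\Delta(X_0)+\Delta(A)$. Local search from $X_0$ becomes well-spread after $O(N\log(2+\Delta_0/\kappa))$ expected steps.

*Proof.* Let $\mathcal E$ be the family of sets $X_0\oplus Z$ over the copies $Z$ nearest to $X_0$. After $j$ accepted flips, $f$ equals $f(X_0)-j$. A copy at this distance must have been nearest initially, and every accepted flip must have moved towards it. Hence, if $R$ is the set of flips accepted so far, a proposal $e$ is accepted exactly when $e\notin R$ and $R\cup\{e\}$ lies in a member of $\mathcal E$. Eventually $R$ equals some $E^*\in\mathcal E$.

Let each entry be proposed at the rings of an independent rate-one Poisson clock, and let $t_e$ be its first ring. Each $e\in E^*$ is accepted at time $t_e$. Furthermore:

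> $E^*=E$ if and only if, for every other $E'\in\mathcal E$, the entry of $E\triangle E'$ with the smallest $t_e$ lies in $E$.

To see this, suppose the earliest entry $e$ of $E^*\triangle E'$ lay in $E'$. All flips accepted before $t_e$ would lie in $E'$, so $e$ would be accepted, contradicting $e\notin E^*$. Thus $E^*$ has the stated property, and no two members of $\mathcal E$ can both have it.

Fix $E\in\mathcal E$ and condition on the clocks outside $E$. By this characterization, the event $\{E^*=E\}$ is decreasing in $(t_e)_{e\in E}$. With $r=\lceil\kappa/4\rceil$, the event
$$\mathcal H_E=\big\{\Delta(\{e\in E:t_e>t\})\ge r\big\}$$
is increasing in these variables and independent of the other clocks. Harris's inequality gives
$$\Pr(E^*=E,\ \mathcal H_E)\le\Pr(E^*=E)\Pr(\mathcal H_E).$$

If the graph is not well-spread at time $t$, then $\mathcal H_{E^*}$ occurs. Since $\Delta(E)\le\Delta_0$ and $n\le e^r$, summing over $E$ bounds the probability of this by
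$$n\binom{\Delta_0}{r}e^{-rt}\le\big(e^{2-t}\Delta_0/r\big)^r.$$
The expected hitting time is therefore $O(\log(2+\Delta_0/\kappa))$. Proposals arrive at rate $N$, so by optional stopping their expected number is $N$ times as large. ∎

### A.2 Proofs of the Theorems

**Proof of Theorem 4.2 (Expected improvement of SEP crossover).**

(1) Among the entries of $D$, the parent $X$ differs from $Z$ in $K$, and the offspring differs from $Z$ in a number distributed as $B_d$. So $a-h(X',Z)$ has the law of $K-B_d$, and $f(X')\le h(X',Z)$. Also $f(X')\le b+h(X',\sigma Y)$, and the last term has the law of $B_d$. These give the two bounds.

(2) Relabeling the parents does not affect the law of $f(X')$, so use the labeling in the hypothesis. Let $F=(X\oplus A)\cup(Y\oplus A)$. By Lemma A.2(1), the identity is the unique optimal alignment, so $h(X,Y)=d$. Every offspring satisfies $X'\oplus A\subseteq F$. The same lemma then shows that $A$ is the nearest copy to each of $X$, $Y$ and $X'$.

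Both parents are wrong in $(a+b-d)/2$ entries, and exactly one is wrong in $d$ entries. This gives the law of $f(X')$ and formula (2). If $b\le a$, Szarek's inequality yields
$$\mathrm{EI}_{\rm SEP}\ge\Phi(d/2,d)=\tfrac12\mathbb E|B_d-d/2|\ge\sqrt{d/32}.$$

(3) Put $m=(a+b+d)/2$. By Lemma A.1 there is a graph whose robustness and minimum degree both exceed $6m$. Add isolated vertices $u,v$ to obtain $H$, and let $\tau$ swap them. Every $\sigma\notin\{\mathrm{id},\tau\}$ either permutes the old vertices nontrivially or sends an isolated vertex to an old one. In both cases $h(H,\sigma H)>6m$.

Choose old vertices $z_1,\dots,z_m$. If $U$ and $V$ arise from $H$ by adding edges of the forms $u\to z_i$ and $v\to z_i$, then for such $\sigma$,
$$h(U,\sigma V)>6m-4m\ge h(U,V).$$
So only $\mathrm{id}$ and $\tau$ can be optimal alignments between such graphs.

Split the $z_i$ into blocks $I_1,I_2,I_3$ of sizes $a/2,d/2,b/2$. Let $A$ be $H$ with all edges $u\to z_i$ added. Obtain $X$ by moving the tails of these edges into $I_1$ from $u$ to $v$. Obtain $Y$ by doing so for $I_1\cup I_2$. The Hamming distances are:

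| Pair | under $\mathrm{id}$ | under $\tau$ |
|---|---|---|
| $X,A$ | $a$ | $b+d$ |
| $Y,A$ | $a+d$ | $b$ |
| $X,Y$ | $d$ | $a+b$ |

The three GEDs are thus $a,b,d$, and the crossover uses the identity. An offspring with $j$ flips has $f(X')=\min(a+j,\,b+d-j)$. Its improvement is $(a-b-(d-j))_+$, whose mean is $\Phi(a-b,d)$. ∎

**Proof of Theorem 4.3 (Noise threshold of SEP crossover).** The parents have correlation $\theta=\rho^2$, and each has correlation $\rho$ with $A$.

(1) Use one fair coin per entry to choose the parent. Let $X^\circ$ be the offspring formed with the same coins and the identity alignment. A permutation changes at most $2n\,s(\sigma)$ entries. Lemma A.3(2), applied to $(X,Y)$, $(X,A)$ and $(X^\circ,A)$, therefore shows that each of
$$h(X',X^\circ),\qquad h(X,A)-f(X),\qquad h(X^\circ,A)-f(X^\circ)$$
has mean $o(n)$. Since $f$ is 1-Lipschitz,
$$\mathrm{EI}_{\rm SEP}=\mathbb E\big(h(X,A)-h(X^\circ,A)\big)_++o(n).$$
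The difference is a sum of $N$ independent symmetric variables in $\{-1,0,1\}$, each of variance $(1-\rho^2)/4\ge\varepsilon/4$. The normalized sum is asymptotically normal and has second moment one. Its positive part therefore has mean $(1+o(1))/\sqrt{2\pi}$, which proves the claim.

(2) Call a probability *negligible* if it is at most $e^{-\Omega(n\ln n)}$. The log-density $\Lambda=\sum_e\ln(1+\theta X_eY_e)$ has mean
$$N\big(\theta^2/2+O(\theta^4)\big)\le(1-\varepsilon/2+o(1))\,n\ln n.$$
Its terms have range $O(\theta)$, so Hoeffding's inequality makes $\Pr(\Lambda>(1-\varepsilon/4)n\ln n)$ negligible. For independent uniform parents, the chosen alignment $\sigma$ would be uniform by symmetry. Changing measure bounds $\Pr(s(\sigma)\le\varepsilon n/8)$ by a negligible term plus
$$n^{(1-\varepsilon/4)n}\,\frac{n^{\varepsilon n/8}}{n!},$$
which is also negligible.

Put $R=10\sqrt{Nn\ln n}$. Apply Lemma A.3(1) to the moved entries, Hoeffding's inequality to the fixed entries, and a union bound over permutations. Except with negligible probability, $\langle X,A\rangle\ge\rho N-R$ and
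$$\max\big(\langle X,\tau A\rangle,\langle Y,\tau A\rangle\big)\le\rho N-\rho(n-1)s(\tau)+R\quad\text{for all }\tau.$$
Hoeffding's inequality for the crossover coins likewise gives, for all $\tau$,
$$\langle X',\tau A\rangle\le\tfrac12\langle X,\tau A\rangle+\tfrac12\langle Y,\sigma^{-1}\tau A\rangle+R.$$
Now $s(\tau)+s(\sigma^{-1}\tau)\ge s(\sigma)>\varepsilon n/8$, and $R=o(\rho N)$. Consequently
$$\max_\tau\langle X',\tau A\rangle\le(1-\varepsilon/16)\rho N+2R<\langle X,A\rangle.$$
An improvement thus has negligible probability, and its size is at most $N$. ∎

**Proof of Theorem 4.4 (Expected improvement of mutation and standard crossover).** Choose $\beta\le1/10$ small in terms of $\varepsilon$, and put $c=\beta/200$ and $C=2/\beta^2$. Relabel the target so that $\Delta(X\oplus A)<\kappa/4$. Lemma A.2(1) gives $h(X,\sigma A)\ge a+\kappa s(\sigma)/2$.

Use Lemma A.4 with $t=a$. All $w_Z$ are at most 1, and
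$$\sum_Zw_Zh_Z\le a+N\sum_{s\ge2}n^se^{-\beta\kappa s/2}\le a+n^{-2}.$$
Moreover,
$$\beta(a-f(X'))_+\le\max_Z(w'_Z-1)_+\le\sum_Z(w'_Z-w_Z)_+.$$
Hence
$$\mathrm{EI}\le\frac{e^\beta-1}{\beta}\cdot\frac{a+n^{-2}}N+\frac{e^{-n}}\beta\le(1+\varepsilon)\frac aN.$$
For standard crossover, Lemma A.5 gives $\mathrm{EI}\le ae^{-2n}\le e^{-n}$. ∎

**Proof of Theorem 4.5 (Runtime without SEP crossover).** Fix $\beta\le\min(1/10,\varepsilon/5)$, and assume $\kappa\ge2\beta^{-2}\ln n$. The parents need not be well-spread, so $f$ is replaced by the soft minimum
$$\varphi(X)=-\frac1\beta\ln\sum_Ze^{-\beta h(X,Z)}.$$
By Lemma A.2(2), at most $e^{\beta^2r}$ copies lie at distance $r$. Summing a geometric series gives
$$(1-\beta)f(X)-O_\beta(1)\le\varphi(X)\le f(X).\tag{4}$$

Put $L=4/\beta^5$, and suppose $L\le t\le\varphi(X)$. The weights of Lemma A.4 then satisfy $\sum_Zw_Z\le1$. For $r>(1+2\beta)t$, the copies at distance $r$ have total weight at most $e^{\beta t-\beta(1-\beta)r}\le e^{-\beta^2r/2}$. Since $\sum_rre^{-\beta^2r/2}\le4/\beta^4\le\beta t$,
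$$\sum_Zw_Zh_Z\le(1+3\beta)t.\tag{5}$$

Let $t_0$ be the minimum of $\beta\kappa n/200$ and the initial values of $\varphi$. If $\min(a_0,\kappa n)$ is below a suitable constant depending on $\beta$, the theorem holds by enlarging $C$. Otherwise (4) gives $t_0\ge\frac{\beta}{200}\min(a_0,\kappa n)>L$.

When the next offspring is $X'$, set
$$t_{i+1}=\max\{L,\min(t_i,\varphi(X'))\}.$$
While $t_i>L$, every available parent has $\varphi\ge t_i$. Once a copy of $A$ has appeared, $t_i=L$.

Consider a step with $t=t_i>L$, and put $u=t-t_{i+1}$. For $0\le v\le u$ one has $t-v\ge1/\beta$, so $t/(t-v)\le1+\beta v\le e^{\beta v}$. Therefore
$$\ln\frac{t}{t_{i+1}}=\int_0^u\frac{dv}{t-v}\le\frac{e^{\beta u}-1}{\beta t}\le\frac{(\sum_Zw'_Z-1)_+}{\beta t}\le\frac{\sum_Z(w'_Z-w_Z)_+}{\beta t}.$$
For a mutation, Lemma A.4 and (5) bound the conditional mean by
$$\frac{(1+\beta)(1+3\beta)}N+e^{-n}\le\frac{1+5\beta}N.$$
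For standard crossover, Lemma A.5 and (4) give $\varphi(X')>t_0$ except with probability $e^{-2n}$. The conditional mean of $\ln(t/t_{i+1})$ is then at most $e^{-2n}\ln N\le1/N$.

Additive drift for $\ln(t_i/L)$ shows that the expected runtime is at least $N\ln(t_0/L)/(1+5\beta)$. This is the stated bound for a suitable $C$. ∎

**Proof of Theorem 4.7 (Runtime with SEP crossover).** At any time, at least half of the evaluations have been steps of a single run of local search. This proves part 1.

For the other parts, consider a round from a well-spread $X$. Relabel the target so that $E=X\oplus A$ has $\Delta(E)<\kappa/4$. Then $a=f(X)=|E|\le N/8$; assume $a\ge1$. Call a flip *good* if it lies in $E$. Whatever happens in the round, $X$ can change only by an improving single flip, so it remains well-spread by Lemma A.2(3).

*Safe mutations.* Sample the mutants for all levels in advance. Call a flip set $S$ *safe* if $\Delta(S)<\kappa/4$. For $\ell\le\kappa n/100$ and $r=\lceil\kappa/4\rceil$, a random set of $\ell$ flips is unsafe with probability at most
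$$n\binom{2(n-1)}r\Big(\frac\ell N\Big)^r\le n\,4^{-\kappa/4}.$$
For large $C$, all mutants of these sizes are safe except with probability $n^{-4}$.

Let $S$ be safe and $S'\subseteq S$. Lemma A.2(1) with $F=E\cup S$ shows that the identity is the unique optimal alignment of $X$ and $X\oplus S'$, and that
$$f(X\oplus S')=a+|S'|-2|S'\cap E|.$$
So a duel between such graphs is decided whenever their numbers of good flips differ. The winner of a decided duel contains a good flip.

*Step 1.* For $\ell\le\kappa n/100$, the two mutants have different numbers of good flips with probability at least
$$\tfrac18\min(a\ell/N,\,1/8).\tag{6}$$
To prove this, put $m=\min(\ell,\lfloor N/(4a)\rfloor)$ and expose all but $m$ flips of one mutant. By Markov's inequality, at least $a/2$ good entries remain unused with probability at least $1/2$. In that case the last $m$ flips contain a good one with probability between $am/(4N)$ and $1/2$. The total thus avoids any prescribed value with probability at least $am/(8N)$, which implies (6).

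Apply (6) to the largest power of two not exceeding $\kappa n/100$. With probability $\Omega(\min(1,a\kappa/n))$, step 1 ends with a safe winner that contains a good flip.

*Step 2.* Suppose the current flip set is safe, has size $k\ge2$ a power of two, and contains a good flip. Each midpoint offspring takes a uniformly random half of it. If all flips are good, both offspring beat $X$ and the duel is decided.

Otherwise fix one good flip and one that is not good. An offspring contains exactly one of them with probability at least $1/2$. Given this and its other flips, either is equally likely. Its number of good flips therefore takes any given value with probability at most $3/4$, and the duel is decided with probability at least $1/4$.

By Markov's inequality, $j$ decided duels occur among the first $8j$ with probability at least $1/2$. They leave exactly one flip, which is good. Hence the round improves $X$ with probability $\Omega(\min(1,a\kappa/n))$.

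*Cost of a round.* If $j$ is the last level used, the round costs at most $18(j+1)$ evaluations. For $a\le n^{3/2}$, one has $j\le\log_2N=O(\log(N/a))$.

For $a>n^{3/2}$, there are $\Omega(\log n)$ levels with $N/a\le\ell\le\kappa n/100$. By (6), each independently gives different numbers of good flips with probability at least $1/64$. Thus
$$\mathbb Ej\le\log_2(N/a)+O(1)+n^{-\Omega(1)}\log_2N=O(\log(N/a)).$$

By Wald's identity, one improvement costs $O\big((1+\frac n{a\kappa})\log\frac Na\big)$ evaluations in expectation. Summing over the distances, rounds started at distance $a$ reach the target within an expected
$$O\Big(a\log\frac Na+\frac n\kappa\log n\,\log(2a)\Big)\tag{7}$$
evaluations. This quantity is always $O(N)$.

*Epochs.* Condition on the whole trajectory of local search, which is independent of the randomness in the rounds. Let $\nu$ be the first step at which it is well-spread. It remains so by Lemma A.2(3). Let $B$ bound (7) for all graphs on the trajectory from then on.

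By Markov's inequality, each epoch with $2^i\ge\max(\nu,4B)$ fails with conditional probability at most $1/4$. Epoch lengths only double, so the expected runtime is $O(\mathbb E\nu+B)$. Part 2 follows from Lemma A.6 with $B=O(N)$. Part 3 follows with $\nu=0$ and $B$ given by (7) at $a=a_0$. ∎

**Proof of Corollary 4.8 (Separation on random targets).** By Lemma A.1, one may take $\kappa=pn/32$, and $\Delta(A)\le4pn$. The edgeless graph is at distance at least $\kappa n/2$ from $A$. Part 1 follows from Theorems 4.5 and 4.7(2), together with the upper bound for local search.

For constant $p$, every $X_0$ has $\Delta(X_0)=O(\kappa)$, and a graph at distance $\lfloor\kappa/5\rfloor$ is well-spread. The same results and Theorem 4.7(3) give part 2.

Finally, suppose an algorithm makes at most $q$ three-way comparisons per evaluation, and fix its random bits. Over all possible answers, its first $t$ evaluations involve at most $t\,3^{qt}$ graphs. Each is a copy of a uniformly random target with probability at most $n!/2^N$. For $t=\lfloor N/(4q)\rfloor$, the probability of success is therefore $o(1)$. ∎
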